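\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\od}{\overline{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\SG}{\mathrm{SG}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cd}{cd}

\begin{document}

\title{{\bf Robust Kneser Theorems for\\ Nearly Orthonormal Representations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\eps$-orthogonality dimension of a graph is the least dimension in which its vertices can be given unit vectors whose inner products along edges are at most $\eps$ in absolute value. For $\eps=0$, its value on the Kneser graph $K(n,k)$ is known to be $t=n-2k+2$, which strengthens the Lov\'asz--Kneser theorem. Chawin and Haviv, who introduced the parameter in their work on low-rank matrix completion, asked what happens for $\eps>0$. For $K(3k,k)$, for example, the known general bounds give only $\Omega(\log t)$.

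We prove that the value is exactly $t$ whenever $\eps$ is below a threshold that depends on $t$ alone. This is not a consequence of the usual topological lower bounds. Indeed, the Schrijver graphs have the same chromatic number, the same topological bounds, and the same value at $\eps=0$, yet we show that for every small fixed $\eps>0$ and all large $n$ their value is the least $d$ with $\binom{d+1}{2}\geq t$.

We also treat larger errors. The value for $K(n,k)$ is $(1-o(1))t$ when $\eps$ is quasi-polynomially small in $n$, and for $\eps\in[t^{-1/4},\frac12]$ it satisfies Alon's bound on the rank of a perturbed $t\times t$ identity matrix. If $n\geq(2+\Omega(1))k$, the value is $\min(n,\eps^{-2})$ up to polylogarithmic factors for all $\eps\leq\frac12$ outside the window $(n^{-1},n^{-1/3})$. Inside the window, our bounds differ by a factor of at most $\widetilde O(n^{1/4})$. The proofs use quantitative forms of the Borsuk--Ulam theorem, Gaussian averages over convex bodies, and top eigenvectors of traceless matrices.
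\end{abstract}

\section{Introduction}

For integers $n\geq 2k\geq 2$, the Kneser graph $K(n,k)$ has the $k$-subsets of $[n]$ as vertices, and two of them are adjacent if they are disjoint. In 1978, Lov\'asz~\cite{Lovasz78} used the Borsuk--Ulam theorem to prove that its chromatic number is
\[ t=n-2k+2. \]
Schrijver~\cite{Schrijver78} showed that $t$ colors are needed already for the subgraph $\SG(n,k)$ induced by the {\em stable} sets, those with no two cyclically consecutive elements.

These theorems have geometric strengthenings. For $\eps\in[0,1)$, an {\em $\eps$-orthonormal representation} of a graph $G$ in $\R^d$ gives each vertex $v$ a unit vector $x_v\in\R^d$, so that $|\langle x_u,x_v\rangle|\leq\eps$ for every edge $\{u,v\}$. The least possible $d$ is the {\em $\eps$-orthogonality dimension} $\od_\eps(G)$. Equivalently, it is the least rank of a positive semi-definite matrix with unit diagonal whose entries on the edges have magnitude at most $\eps$. The case $\eps=0$ originates in~\cite{Lovasz79}. A coloring is a representation by standard basis vectors, so $\od_0(G)\leq\chi(G)$. Haviv~\cite{Haviv19} and Alishahi and Meunier~\cite{AM21} proved that the topological lower bounds on the chromatic number apply to $\od_0$ as well. In particular,
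\[ \od_0(K(n,k))=\od_0(\SG(n,k))=t. \]

The parameter with $\eps>0$ was introduced by Chawin and Haviv~\cite{CH25} to prove hardness results for low-rank matrix completion with additive error. Their results that were conditional on the hardness of approximate coloring have since become unconditional, by the work of Fei, Minzer, and Wang~\cite{FMW26}. Here we study the structural question raised in~\cite[Section~3.3]{CH25}: what is $\od_\eps(K(n,k))$? In other words, how much of the Lov\'asz--Kneser theorem survives when orthogonality is only approximate?

The natural benchmark is the complete graph $K_t$. A proper $t$-coloring and the Johnson--Lindenstrauss lemma~\cite{JL84} give
\begin{equation}\label{eq:upper}
\od_\eps(K(n,k))\leq\od_\eps(K_t)\leq\min\Big(t,\;O\Big(\frac{\log t}{\eps^2}\Big)\Big).
\end{equation}
For $K_t$ this is nearly tight. Alon's bounds on perturbed identity matrices~\cite{Alon03} show that $\od_\eps(K_t)=\Omega(t)$ for $\eps\leq t^{-1/2}$, and that $\od_\eps(K_t)=\Omega(\frac{\log t}{\eps^2\log(1/\eps)})$ for $\eps\in[t^{-1/2},\frac12]$.

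For Kneser graphs, much less was known. Chen's theorem on their circular chromatic number~\cite{Chen11} determines when dimension two suffices, as observed in~\cite{CH25}. Alon's bounds can be applied to a largest clique, but it has only $\lfloor n/k\rfloor$ vertices. A net argument gives $\od_\eps(G)=\Omega(\log\chi(G))$ for $\eps\leq\frac12$~\cite[Theorem~3.5]{CH25}. Finally, for each fixed graph, compactness shows that $\od_\eps=\od_0$ below some threshold that depends on the graph. We know of no other lower bounds. For $K(3k,k)$ and polynomially small $\eps$, these facts leave the entire range between $\log t$ and $t$.

\subsection{Our Contribution}

Throughout the introduction, $t=n-2k+2$. Our first result shows that the exact value is stable, with a threshold that does not depend on the size of the graph.

\begin{theorem}\label{thm:IntroExact}
For all $n\geq 2k$ and $0\leq\eps\leq t^{-10t^3}$, it holds that $\od_\eps(K(n,k))=t$.
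\end{theorem}

One might expect this to follow from a more careful version of the proofs for $\eps=0$. However, the topological bounds behind those proofs are tight for Schrijver graphs too, and for these graphs the statement is false by a quadratic margin.

\begin{theorem}\label{thm:IntroSchrijver}
Let $t\geq 3$, and let $d$ be the least integer with $\binom{d+1}{2}\geq t$. If $\frac{2t^4}{n}\leq\eps<\frac{1}{\sqrt{d-1}}$, then $\od_\eps(\SG(n,k))=d$.
\end{theorem}

Thus, for fixed $t$, a small fixed $\eps>0$, and large $n$, the Kneser graph needs dimension $t$, whereas its $t$-chromatic subgraph $\SG(n,k)$ needs only $\sqrt{2t}+O(1)$. In particular, the theorem of~\cite{AM21}, that the topological bounds on $\chi$ are bounds on $\od_0$, does not extend to any fixed positive error.

We turn to larger errors. The next theorem determines the value asymptotically as soon as $\eps\leq 2^{-\omega(\log^3 n)}$.

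\begin{theorem}\label{thm:IntroAsymptotic}
For all $n\geq 2k$ and $\eps\in(0,1)$,
\[ \od_\eps(K(n,k))\geq t\cdot\Big(1-O\Big(\frac{\log^2 t\cdot\log n}{\log(1/\eps)}\Big)\Big). \]
\end{theorem}

For polynomially small errors, we have the following bound. The notation $\widetilde\Omega$, $\widetilde O$, $\widetilde\Theta$ hides polylogarithmic factors in $n$.

\begin{theorem}[Simplified]\label{thm:IntroPoly}
Fix $\gamma>0$. For all $n\geq(2+\gamma)k$ and $\eps\in(0,\frac12]$,
\[ \od_\eps(K(n,k))\geq\widetilde\Omega\Big(\min\Big(n,\sqrt{\frac{n}{\eps}},\frac{1}{\eps^2}\Big)\Big). \]
In particular, if $\eps\leq n^{-1}$ or $\eps\geq n^{-1/3}$, then $\od_\eps(K(n,k))=\widetilde\Theta(\min(n,\eps^{-2}))$.
\end{theorem}

Finally, for large errors, Alon's bound holds with $K(n,k)$ in place of $K_t$, even when $K(n,k)$ has no triangles.

\begin{theorem}\label{thm:IntroLarge}
For all $n\geq 2k$ and $\eps\in[t^{-1/4},\frac12]$,
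\[ \od_\eps(K(n,k))\geq\frac{\log t}{40\,\eps^2\log(1/\eps)}. \]
\end{theorem}

\noindent
This matches~\eqref{eq:upper} up to a factor of $O(\log(1/\eps))$, the same factor that Alon's bound leaves for complete graphs.

We prove all four lower bounds on Kneser graphs for the disjointness graph of an arbitrary set system, with $t$ replaced by the $2$-colorability defect. They are therefore robust versions of Dol'nikov's theorem~\cite{Dolnikov88} and of its strengthening in~\cite{Haviv19}.

These results do not settle the question of~\cite{CH25} for every choice of parameters. For $n\geq(2+\gamma)k$ and $n^{-1}<\eps<n^{-1/3}$, the bounds in~\eqref{eq:upper} and Theorem~\ref{thm:IntroPoly} may differ by a factor of $\widetilde O(n^{1/4})$. When $t$ is much smaller than $n$, the undetermined range lies between those of Theorems~\ref{thm:IntroAsymptotic} and~\ref{thm:IntroLarge}.

\subsection{Proof Technique}

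We use the framework of B\'ar\'any~\cite{Barany78} and Greene~\cite{Greene02}. An arrangement of $n$ generic hyperplanes cuts a sphere into cells, and every cell is described by a pair $(S,T)$ of disjoint subsets of $[n]$. The vectors of the $k$-subsets of $S$ are nearly orthogonal to those of the $k$-subsets of $T$. When $\eps=0$, they span two orthogonal subspaces, and along an increasing chain of cells this pair of subspaces takes at most $d$ nonzero values. This is the mechanism of~\cite{AM21}. When $\eps>0$, the subspaces can also drift slowly, and a long enough drift can exchange them.

Theorem~\ref{thm:IntroSchrijver} shows that this drift can really be exploited. If two traceless symmetric matrices are nearly negatives of each other, then their top eigenvectors are nearly orthogonal. Hence a sphere of dimension about $d^2/2$ can be represented in $\R^d$, provided that edges join points that are very close to antipodal. Schrijver graphs admit such a placement on a sphere, as was shown by Schultz~\cite{Schultz11}; we include a short quantitative proof. Simonyi and Tardos~\cite{ST06} exploited a related flexibility of Schrijver graphs for local and circular colorings. The passage from lines to symmetric matrices is familiar from the counterexamples to Borsuk's conjecture~\cite{KK93,OpenAI26}.

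To prove Theorem~\ref{thm:IntroExact}, we map each cell to the difference of the projections onto two approximate spans. Every chain is then mapped to a simplex of very small volume. The number of chains is not bounded in terms of $t$, so a union bound is of no use. Instead, we place the arrangement on a sphere of dimension $t^2$. The map is then undefined on the cells of small dimension, and we extend it to them one dimension at a time, by choosing random values. Each choice affects a number of chains that depends on $t$ alone, and the resulting map contradicts the Borsuk--Ulam theorem. This is a filling argument in the style of Gromov~\cite{Gromov10}.

Approximate spans require exponentially small errors, so the other results need different maps. For Theorem~\ref{thm:IntroAsymptotic}, we select from each side the vector that correlates best with a Gaussian direction. This is a randomized version of the sign normalization in~\cite{Haviv19}. It is reliable when the cell has high approximate dimension. For cells of low approximate dimension, we repeat it many times and compress the outcomes.

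For Theorem~\ref{thm:IntroPoly}, we average this selection over the Gaussian direction. The resulting matrix, known from the study of the minimal mean width position~\cite{GM00}, moves only as fast as the Gaussian width of the set of vectors grows. The same charging of movement to width is used for Steiner points in~\cite{BKLLS20}. The matrix separates the two sides of a cell when the width is large. When the width is small, we use a Steiner point in the space of matrices instead. Together they map every chain to a short path that is far from the origin, which a quantitative Borsuk--Ulam theorem forbids. Theorem~\ref{thm:IntroLarge} combines the Borsuk--Ulam theorem with the tensor power method of Welch~\cite{Welch74} and Alon~\cite{Alon03}.

\subsection{Outline}

Section~\ref{sec:prel} contains notation and standard tools. Section~\ref{sec:BU} proves two quantitative forms of the Borsuk--Ulam theorem. Section~\ref{sec:Kneser} proves the lower bounds for Kneser graphs, in the general forms given by Theorems~\ref{thm:exact},~\ref{thm:asymptotic},~\ref{thm:poly}, and~\ref{thm:large}. Section~\ref{sec:Schrijver} treats Schrijver graphs.

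\section{Preliminaries}\label{sec:prel}

Logarithms are in base $2$, except for $\ln$. We write $\Sp^m$ for the unit sphere of $\R^{m+1}$. A {\em Gaussian} vector or matrix has independent standard normal entries.

\subsection{Linear Algebra}

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. The orthogonal projection onto a subspace $U$ is denoted by $\Pi_U$.

\begin{claim}\label{claim:trace}
For all $P,Q\in\R^{d\times d}$, it holds that $\|P-Q\|^2\geq\frac{1}{d}(\tr P+\tr Q)^2-4\langle P,Q\rangle$.
\end{claim}

\begin{proof}
We have $\|P-Q\|^2=\|P+Q\|^2-4\langle P,Q\rangle$. Apply the Cauchy--Schwarz inequality to the diagonal of $P+Q$.
\end{proof}

\subsection{Set Systems}

\begin{definition}
Let $\calF$ be a family of nonempty subsets of $[n]$. The graph $\KG(\calF)$ has vertex set $\calF$ and an edge between every two disjoint members. The {\em $2$-colorability defect} $\cd(\calF)$ is the minimum of $n-|S|-|T|$ over disjoint sets $S,T\subseteq[n]$, neither of which contains a member of $\calF$.
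\end{definition}

If $\calF$ consists of all $k$-subsets of $[n]$, then $\KG(\calF)=K(n,k)$ and $\cd(\calF)=n-2k+2$. In general $\cd(\calF)\leq n$. Adding unused elements to the ground set changes neither $\KG(\calF)$ nor $\cd(\calF)$.

\subsection{Arrangements}

Let $n>m\geq1$, and let $u_1,\ldots,u_n\in\R^{m+1}$ be such that every $m+1$ of them are linearly independent. We refer to this as a {\em generic arrangement} on $\Sp^m$. A {\em cell} is a pair
\[ \sigma=(S,T)=\big(\{i:\langle p,u_i\rangle>0\},\;\{i:\langle p,u_i\rangle<0\}\big) \quad\mbox{with } p\in\Sp^m. \]
Its {\em zeros} are the elements outside $S\cup T$. There are at most $m$ of them. By linear independence, adding a zero to $S$ or to $T$ gives another cell. We write $-\sigma=(T,S)$, and we call a vector-valued function $F$ on cells {\em odd} if $F(-\sigma)=-F(\sigma)$.

A {\em $j$-flag} is a sequence of cells $\sigma_0,\ldots,\sigma_j$, where $\sigma_0$ has exactly $j$ zeros and each subsequent cell is obtained by adding one zero to one side. We always write $\sigma_i=(S_i,T_i)$. Note that every $S_i$ is disjoint from every $T_{i'}$. The {\em hull} of the flag under $F$ is the convex hull of $F(\sigma_0),\ldots,F(\sigma_j)$.

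A cell with $j$ zeros starts $2^jj!$ flags, and there are $2\binom{n}{m}$ cells with $m$ zeros. Hence the number of $m$-flags is at most $2(2n)^m$. The $m$-flags are the maximal simplices of the barycentric subdivision of the arrangement, which is an antipodally symmetric triangulation of $\Sp^m$. Extending $F$ linearly to these simplices, we obtain the following form of the Borsuk--Ulam theorem (see~\cite{Matousek03}).

\begin{theorem}[Borsuk--Ulam]\label{thm:BU}
For every odd function from the cells of a generic arrangement on $\Sp^m$ to a vector space of dimension at most $m$, the hull of some $m$-flag contains the origin.
\end{theorem}

\subsection{Gaussian Estimates}

We use three standard inequalities.
\begin{itemize}
\item {\em Hypercontractivity}~\cite{ODonnell14}: if $q$ is a polynomial of degree at most $2$ in a Gaussian vector and $p\geq 2$, then $\|q\|_p\leq(p-1)\|q\|_2$.
\item {\em Sudakov--Fernique}~\cite{Vershynin18}: if finite centered Gaussian processes satisfy $\E(X_i-X_j)^2\leq\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max_iX_i\leq\E\max_iY_i$.
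\item {\em Bernstein}: a polynomial $p$ of degree at most $\ell$ satisfies $|p'(0)|\leq\ell\max_{[-1,1]}|p|$.
\end{itemize}

The first lemma is a version of the level-$2$ inequality (see~\cite{ODonnell14}).

\begin{lemma}\label{lemma:level}
Let $t\geq 2$. Let $f\geq 0$ be a function of a Gaussian vector with $\E f^2\leq t^2$, and let $q$ be a polynomial of degree at most $2$ with $\E q^2\leq 2$. Then $\E[fq]\leq 12\log t\cdot(\E f+\frac1t)$.
\end{lemma}

\begin{proof}
Put $p=2\log t$ and $\kappa=\E f+\frac1t$. By two applications of H\"older's inequality,
\[ \E[fq]\leq\|q\|_p\,\|f\|_1^{1-2/p}\|f\|_2^{2/p}\leq\sqrt2\,p\cdot\kappa\cdot(t/\kappa)^{2/p}\leq\sqrt2\,p\cdot\kappa\cdot t^{4/p}=4\sqrt2\,p\,\kappa. \qedhere\]
\end{proof}

The second lemma is the standard argument behind Pisier's $K$-convexity estimate (see~\cite{Pisier89}).

\begin{lemma}\label{lemma:Pisier}
Let $\eps\in(0,1)$, and let $y,y'$ be measurable maps from $\R^d$ to its unit ball, such that $|\langle y(g),y'(g')\rangle|\leq\eps$ for all $g,g'$. For a Gaussian vector $g$, put $P=\E[y(g)g^\top]$ and $P'=\E[y'(g)g^\top]$. Then $\|P\|\leq 1$ and $|\langle P,P'\rangle|\leq 4\eps\lceil\log(1/\eps)\rceil$.
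\end{lemma}

\begin{proof}
The entries of $P$ are the degree-one Hermite coefficients of $y$, so $\|P\|\leq1$. Let $g,g'$ be $\rho$-correlated Gaussian vectors, where $\rho\in[-1,1]$. The Hermite expansion gives
\[ \E\langle y(g),y'(g')\rangle=\sum_{j\geq 0}c_j\rho^j, \quad\mbox{where } \sum_j|c_j|\leq 1 \mbox{ and } c_1=\langle P,P'\rangle. \]
This sum has magnitude at most $\eps$. Therefore, for $\ell=\lceil\log(1/\eps)\rceil$, the polynomial $\sum_{j\leq\ell}c_j(z/2)^j$ is bounded by $\eps+2^{-\ell}\leq 2\eps$ on $[-1,1]$. Bernstein's inequality yields $|c_1|/2\leq 2\eps\ell$.
\end{proof}

\section{Quantitative Borsuk--Ulam Theorems}\label{sec:BU}

This section concerns odd functions whose target has a large dimension, so that the hulls may avoid the origin. We show that they still cannot all be small. A {\em random subspace} is always uniformly distributed among the subspaces of its dimension.

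\subsection{The Length of a Flag}

\begin{lemma}\label{lemma:Crofton}
Let $1\leq m<D$, and let $v_0,\ldots,v_m\in\R^D$ have a convex hull at distance at least $\rho>0$ from the origin. A random subspace of codimension $m$ meets this hull with probability at most
\[ \frac{1}{m!}\Big(\frac{\sqrt m}{2\rho}\Big)^m\prod_{i=1}^m\|v_i-v_{i-1}\|. \]
\end{lemma}

\begin{proof}
Fix an $(m+1)$-dimensional subspace that contains the points. Almost surely, the random subspace intersects it in a line, and this line is uniformly distributed. The probability is thus at most twice the fraction of $\Sp^m$ covered by the radial projection of the hull. The hull has $m$-dimensional volume at most $\frac{1}{m!}\prod_i\|v_i-v_{i-1}\|$, and the radial projection is $\frac1\rho$-Lipschitz on it. Finally, the volume of $\Sp^m$ is at least twice that of the unit ball of $\R^m$, and this ball contains a cube of side $2/\sqrt m$.
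\end{proof}

\begin{corollary}\label{cor:length}
Let $F$ be an odd function from the cells of a generic arrangement of $n$ vectors on $\Sp^m$ to a Euclidean space. Suppose that every $m$-flag has its hull at distance at least $\rho>0$ from the origin and satisfies $\sum_{i=1}^m\|F(\sigma_i)-F(\sigma_{i-1})\|\leq\Lambda$. Then
\[ \frac{\Lambda}{\rho}\geq\frac{m^{3/2}}{2en}. \]
\end{corollary}

\begin{proof}
We may assume that the target has dimension larger than $m$. Every subspace of codimension $m$ meets the hull of some $m$-flag, by Theorem~\ref{thm:BU} applied to the quotient by this subspace. Lemma~\ref{lemma:Crofton}, the inequality of arithmetic and geometric means, and the union bound give
\[ 1\leq 2(2n)^m\cdot\frac{1}{m!}\Big(\frac{\sqrt m}{2\rho}\Big)^m\Big(\frac{\Lambda}{m}\Big)^m\leq 2\Big(\frac{en\Lambda}{\rho\,m^{3/2}}\Big)^m. \qedhere\]
\end{proof}

\subsection{A Bound Independent of the Number of Cells}

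The union bound above deteriorates as $n$ grows. The next theorem avoids any dependence on $n$, by using a sphere whose dimension equals that of the target.

\begin{theorem}\label{thm:local}
Let $1\leq m<D$, and consider a generic arrangement on $\Sp^D$. Let $F$ be an odd function to $\R^D$, defined on the cells with at most $m$ zeros. Then there is an $m$-flag whose hull is met by a random subspace of codimension $m$ with probability at least $(2D)^{-D}$.
\end{theorem}

\begin{proof}
Let $p$ be the largest of these probabilities. We extend $F$ oddly to the cells with $j$ zeros, for $j=m+1,\ldots,D$ in turn.

Suppose that $F$ is defined on a $j$-flag. Its {\em risk} is the probability that the origin lies in the convex hull of its $j+1$ values together with $D-j$ independent Gaussian vectors in $\R^D$. We maintain the following invariant: for every cell with $j$ zeros, the risks of the flags that start at this cell sum to at most $2^jj!\,p$.

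Consider first $j=m$. Almost surely, the $D-m$ Gaussian vectors are linearly independent, and they span a random subspace of codimension $m$. A vanishing convex combination must then put positive weight on the values of $F$, so this subspace meets the hull of the flag. Hence every $m$-flag has risk at most $p$, and the invariant holds.

Now let $j>m$, and let $\sigma$ have $j$ zeros. If $F(\sigma)$ is a Gaussian vector, then the expected risk of a flag that starts at $\sigma$ equals the risk of the $(j-1)$-flag obtained by deleting $\sigma$. There are $2j$ possibilities for the second cell of the flag. The expected total risk at $\sigma$ is therefore at most $2j\cdot 2^{j-1}(j-1)!\,p=2^jj!\,p$. Fix a value of $F(\sigma)$ for which the total risk is at most this bound, and put $F(-\sigma)=-F(\sigma)$. The Gaussian distribution is symmetric, so the invariant holds at $-\sigma$ too. A $j$-flag contains only one cell with $j$ zeros, so these choices can be made separately for each pair $\pm\sigma$.

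When $j=D$, every risk is $0$ or $1$. By Theorem~\ref{thm:BU}, some $D$-flag has risk $1$. Thus $1\leq 2^DD!\,p\leq(2D)^Dp$.
\end{proof}

\section{Kneser Graphs}\label{sec:Kneser}

Throughout this section, $\calF$ is a family of nonempty subsets of $[n]$ with $t=\cd(\calF)\geq 2$. Given an $\eps$-orthonormal representation $(x_A)_{A\in\calF}$ of $\KG(\calF)$ in $\R^d$ and a set $S\subseteq[n]$, we use the following notation.
\begin{itemize}
\item $V_S=\{x_A: A\in\calF,\ A\subseteq S\}$, and $K_S$ is the convex hull of $\{0\}\cup V_S\cup(-V_S)$.
\item $h_S(g)=\max_{y\in K_S}\langle y,g\rangle$, and $y_S(g)\in K_S$ is a maximizer, chosen measurably.
\end{itemize}
Two facts will be used repeatedly. If $S$ and $T$ are disjoint, then $|\langle y,y'\rangle|\leq\eps$ for all $y\in K_S$ and $y'\in K_T$. If a cell $(S,T)$ has at most $t-1$ zeros, then $V_S\cup V_T\neq\emptyset$.

\subsection{The Exact Value}

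We first define approximate spans that behave almost like true spans.

\begin{lemma}\label{lemma:span}
Let $0<\delta\leq\frac18$ and $\eps\leq\delta^{2d}$. There are subspaces $U(S)\subseteq\R^d$, for $S\subseteq[n]$, with the following properties.
\begin{enumerate}
\item\label{itm:zero} $U(S)=\{0\}$ if and only if $V_S=\emptyset$.
\item\label{itm:mono} If $S\subseteq S'$, then $\dim U(S)\leq\dim U(S')$. If the dimensions are equal, then $\|\Pi_{U(S)}-\Pi_{U(S')}\|\leq 6\delta\sqrt d$.
\item\label{itm:orth} If $S\cap T=\emptyset$, then $|\langle u,u'\rangle|\leq 5\delta$ for all unit vectors $u\in U(S)$ and $u'\in U(T)$. In particular, $\dim U(S)+\dim U(T)\leq d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\geq 0$ be the least integer for which some $r$-dimensional subspace is at distance less than $\delta^r$ from every vector of $V_S$, and let $U(S)$ be such a subspace. Item~\ref{itm:zero} and the monotonicity in Item~\ref{itm:mono} are immediate.

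Suppose that $r\geq1$, and write $U=U(S)$. For a unit vector $u\in U$, the minimality of $r$ gives some $x\in V_S$ at distance at least $\delta^{r-1}$ from $U\cap u^\perp$. Since $x$ is within $\delta^r$ of $U$, we get $|\langle x,u\rangle|\geq\delta^{r-1}/2$. As this holds for every $u$, the convex set $\Pi_UK_S$ contains the ball of radius $\delta^{r-1}/2$ in $U$. Consequently, every unit vector $u\in U$ can be written as
\begin{equation}\label{eq:span}
u=2\delta^{1-r}y+z, \quad\mbox{where } y\in K_S \mbox{ and } \|z\|\leq 2\delta.
\end{equation}

If $S\subseteq S'$ and $\dim U(S')=r$, then $y$ is within $\delta^r$ of $U(S')$, so $u$ is within $4\delta$ of $U(S')$. Since the dimensions are equal,
\[ \|\Pi_{U(S)}-\Pi_{U(S')}\|^2=2\|(I-\Pi_{U(S')})\Pi_{U(S)}\|^2\leq 32d\delta^2. \]
This proves Item~\ref{itm:mono}. For Item~\ref{itm:orth}, apply~\eqref{eq:span} to both $u$ and $u'$ to obtain
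\[ |\langle u,u'\rangle|\leq 2\delta+(1+2\delta)\cdot 2\delta+4\delta^{2-2d}\eps\leq 4\delta+8\delta^2\leq 5\delta. \]
Since $5\delta<1$, the two subspaces intersect trivially.
\end{proof}

The following theorem implies Theorem~\ref{thm:IntroExact}, in view of~\eqref{eq:upper}.

\begin{theorem}\label{thm:exact}
If $\eps\leq t^{-10t^3}$, then $\od_\eps(\KG(\calF))\geq t$.
\end{theorem}

\begin{proof}
Suppose that there is a representation in dimension $d=t-1$. Put $\delta=t^{-5t^2}$, so that Lemma~\ref{lemma:span} applies. Put $D=t^2$, and view $\R^{d\times d}$ as a subspace of $\R^D$. After adding unused elements, we may assume that $n>D$. Fix a generic arrangement on $\Sp^D$. On the cells with at most $d$ zeros, define the odd function
\[ F(S,T)=\Pi_{U(S)}-\Pi_{U(T)}. \]

Consider a $d$-flag. A point of its hull has the form $P-Q$, where $P=\sum_i\lambda_i\Pi_{U(S_i)}$ and $Q=\sum_i\lambda_i\Pi_{U(T_i)}$ for convex coefficients $\lambda_i$. By Lemma~\ref{lemma:span}, we have $\tr P+\tr Q\geq 1$ and $\langle P,Q\rangle\leq 25d\delta^2$. Claim~\ref{claim:trace} gives
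\[ \|P-Q\|^2\geq\frac1d-100d\delta^2\geq\frac{1}{2d}. \]

Each step of the flag changes only one side, so $\|F(\sigma_i)-F(\sigma_{i-1})\|\leq\sqrt d$. Moreover, the $d+1$ numbers $\dim U(S_i)+\dim U(T_i)$ are non-decreasing and lie in $\{1,\ldots,d\}$. Hence some step changes neither dimension, and this step has length at most $6\delta\sqrt d$. By Lemma~\ref{lemma:Crofton}, a random subspace of codimension $d$ meets the hull with probability at most
\[ d^d\cdot 6\delta\,d^{d/2}<t^{2t^2}\delta=t^{-3t^2}\leq(2D)^{-D}. \]
This holds for every $d$-flag, contradicting Theorem~\ref{thm:local}.
\end{proof}

\subsection{Quasi-Polynomially Small Errors}

The next theorem implies Theorem~\ref{thm:IntroAsymptotic}.

\begin{theorem}\label{thm:asymptotic}
For every $\eps\in(0,1)$,
\[ \od_\eps(\KG(\calF))\geq t-\frac{1280\,t\,\lceil\log t\rceil^2\log(4n)}{\log(1/\eps)}. \]
\end{theorem}

\begin{proof}
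Consider a representation in dimension $d=t-a$, where $a\geq 1$. Put
\[ J=\lceil\log t\rceil,\qquad b=\Big\lfloor\frac{a-1}{J}\Big\rfloor,\qquad \eta=(4n)^{-128Jt/a},\qquad \delta=\eta^5. \]
Note that $b+1\geq a/J$ and $\eta\leq\frac{1}{16t^2}$. It suffices to show that $\eps>\delta^{2J}$, so assume that $\eps\leq\delta^{2J}$. Fix a generic arrangement on $\Sp^{t-1}$. We construct a random odd function that contradicts Theorem~\ref{thm:BU} with positive probability.

We will use the following tail bound. If $Z$ is a Gaussian vector or matrix with at most $t^2$ entries, then Markov's inequality applied to $e^{\|Z\|^2/4}$ gives
\begin{equation}\label{eq:tail}
\Pr[\|Z\|>1/\eta]\leq 2^{t^2/2}e^{-1/(4\eta^2)}\leq e^{-2t/\eta}\leq\eta^{2t}.
\end{equation}

\paragraph{Classes.}
For a cell $\sigma=(S,T)$ and $j\geq0$, let $r_j(\sigma)$ be the least dimension of a subspace at distance less than $\delta^j$ from every vector of $V_S\cup V_T$. The {\em class} of $\sigma$ is the least $j\geq 0$ with $r_{j+1}(\sigma)\leq 2^{j+1}$. It is at most $J-1$, and it is the same for $-\sigma$. Since $r_0(\sigma)\geq1$, a cell of class $j$ satisfies $r_j(\sigma)\geq 2^j$. We can therefore greedily choose $2^j$ vectors of $V_S\cup V_T$, each at distance at least $\delta^j$ from the span of the previous ones.

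Call $g\in\R^d$ {\em good} for such a cell if $\|g\|\leq 1/\eta$ and $h_S(g)+h_T(g)\geq\eta\delta^j$. For a Gaussian $g$, reveal its inner products with the chosen vectors in order. Each has conditional standard deviation at least $\delta^j$, so its magnitude is below $\eta\delta^j$ with conditional probability at most $\eta$. Together with~\eqref{eq:tail}, this shows that $g$ fails to be good with probability at most $2\eta^{2^j}$.

Put $z_\sigma(g)=y_S(g)-y_T(g)$. Consider some cells of a single flag, all of class at most $j\leq J-1$, and suppose that $g$ is good for all of them. A convex combination $z$ of their vectors $z_\sigma(g)$ has the form $y-y'$, where $|\langle y,y'\rangle|\leq\eps$ and $\langle y+y',g\rangle\geq\eta\delta^j$. Hence $\|z\|^2\geq\eta^4\delta^{2j}-4\eps$, and so
\begin{equation}\label{eq:z}
\|z\|\geq\tfrac12\eta^2\delta^j.
\end{equation}

\paragraph{The function.}
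Put $q_j=16\cdot 2^j$. Call a class $j$ {\em small} if $q_j\leq b$, and {\em large} otherwise. The target of $F$ has one block of coordinates for each small class, and one block shared by all the large classes. The vector $F(\sigma)$ vanishes outside the block of the class of $\sigma$.
\begin{itemize}
\item For the large classes, draw one Gaussian vector $g$. The value in the block is $z_\sigma(g)$.
\item For a small class $j$, draw $\lfloor b/q_j\rfloor$ independent pairs $(g,\Gamma)$, where $g\in\R^d$ and $\Gamma\in\R^{q_j\times d}$ are Gaussian. The value in the block is the concatenation of the vectors $\Gamma z_\sigma(g)$.
\end{itemize}
The function $F$ is odd, and its target has dimension at most $d+Jb\leq t-1$.

Fix a $(t-1)$-flag. Say that a block {\em fails} if some convex combination of the values of the cells of the flag that belong to this block vanishes. If the hull of the flag contains the origin, then some block fails. We show that each block fails with probability at most $\eta^{a/(128J)}$.

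\paragraph{The large classes.}
Let $j$ be the least large class, so that $2^j\geq\frac{b+1}{16}\geq\frac{a}{16J}$. By~\eqref{eq:z}, the block can fail only if $g$ is not good for one of its at most $t$ cells. This has probability at most $2t\eta^{2^j}\leq\eta^{2^j/2}\leq\eta^{a/(32J)}$.

\paragraph{A small class.}
Suppose that the flag has cells of a small class $j$. The last of them supplies a subspace $E$ of dimension at most $2^{j+1}$ that is within $\delta^{j+1}$ of the vectors of all these cells. Call a pair $(g,\Gamma)$ {\em successful} if $g$ is good for all these cells, $\|\Gamma\|\leq 1/\eta$, and $\|\Gamma v\|\geq 2\eta\|v\|$ for all $v\in E$.

Let the pair be successful, and let $z$ be a convex combination of the vectors $z_\sigma(g)$ of these cells. Then $z$ is within $2\eta^5\delta^j$ of $E$. By~\eqref{eq:z},
\[ \|\Gamma z\|\geq 2\eta\big(\tfrac12\eta^2-2\eta^5\big)\delta^j-2\eta^4\delta^j>0. \]
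Thus the block can fail only if none of its pairs is successful.

The unit sphere of $E$ has an $\eta^2$-net of size at most $(3/\eta^2)^{2^{j+1}}\leq\eta^{-6\cdot 2^j}$. Each point $v$ of the net satisfies $\|\Gamma v\|\leq 3\eta$ with probability at most $(3\eta)^{q_j}\leq\eta^{8\cdot 2^j}$. If this happens for no point of the net, and $\|\Gamma\|\leq1/\eta$, then $\|\Gamma v\|\geq 2\eta$ on the entire unit sphere of $E$. So a pair is unsuccessful with probability at most
\[ 2t\eta^{2^j}+\eta^{2\cdot 2^j}+\eta^{2t}\leq 4t\eta^{2^j}\leq\eta^{2^j/2}. \]
There are at least $b/(2q_j)$ independent pairs, and $b\geq\frac{a}{2J}$ because $b\geq 1$. Hence the block fails with probability at most $\eta^{b/64}\leq\eta^{a/(128J)}$.

\paragraph{Conclusion.}
There are at most $J\leq n$ blocks and at most $2(2n)^{t-1}$ flags. The probability that some hull contains the origin is at most $(2n)^t\cdot\eta^{a/(128J)}=2^{-t}<1$. This contradicts Theorem~\ref{thm:BU}.
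\end{proof}

\subsection{Polynomially Small Errors}

We associate two matrices and two widths with every $S\subseteq[n]$. Let $g\in\R^d$ and $Y\in\R^{d\times d}$ be Gaussian, and let $H_S(Y)$ be the maximum of $x^\top Yx$ over $x\in V_S\cup\{0\}$. Define
\begin{align*}
P_S&=\E[h_S(g)(gg^\top-I)], & w(S)&=\E\,h_S(g),\\
R_S&=\E[H_S(Y)\,Y], & w'(S)&=\E\,H_S(Y).
\end{align*}
All four quantities vanish if $V_S=\emptyset$, and both widths are monotone in $S$.

\begin{lemma}\label{lemma:widths}
Suppose that $d\leq t$ and $\eps\geq 1/t$, and put $\eps'=4\eps\lceil\log t\rceil$.
\begin{enumerate}
\item\label{itm:basic} If $V_S\neq\emptyset$, then $\frac12\leq w(S)\leq\sqrt d$, $\;0\leq w'(S)\leq 2w(S)$, $\;\tr P_S=w(S)$, and $\tr R_S\geq\frac12$. Moreover, $\|P_S\|\leq 1$ and $\|R_S\|\leq 1$.
\item\label{itm:cross} If $S\cap T=\emptyset$, then $\langle P_S,P_T\rangle\leq\eps'$ and $\langle R_S,R_T\rangle\leq\eps^2$.
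\item\label{itm:move} If $S\subseteq S'$, then
\begin{align*}
\|P_{S'}-P_S\|&\leq 12\log t\cdot\big(w(S')-w(S)+\tfrac1t\big),\\
\|R_{S'}-R_S\|&\leq 12\log t\cdot\big(w'(S')-w'(S)+\tfrac1t\big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient of $h_S$ equals $y_S$ almost everywhere, so Gaussian integration by parts gives $P_S=\E[y_S(g)g^\top]$. It follows that $\tr P_S=w(S)$. Lemma~\ref{lemma:Pisier} gives $\|P_S\|\leq1$ and the first bound in Item~\ref{itm:cross}.

Similarly, $R_S=\E\nabla H_S(Y)=\sum_{x\in V_S}p_x\,xx^\top$, where $p_x\geq 0$ and $\sum_xp_x=\Pr[H_S(Y)>0]$. If $V_S\neq\emptyset$, this probability lies in $[\frac12,1]$. This proves the claims about $R_S$ in Items~\ref{itm:basic} and~\ref{itm:cross}.

For $x\in V_S$ we have $|\langle x,g\rangle|\leq h_S(g)\leq\|g\|$, which gives the bounds on $w(S)$. For $x,x'\in V_S\cup\{0\}$ we have $\|xx^\top-x'x'^\top\|\leq 2\|x-x'\|$, so the Sudakov--Fernique inequality gives $w'(S)\leq 2w(S)$.

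For Item~\ref{itm:move}, let $B$ be a matrix with $\|B\|=1$. Then $\langle B,P_{S'}-P_S\rangle=\E[fq]$, where $f=h_{S'}-h_S$ and $q=g^\top Bg-\tr B$. We have $0\leq f\leq\|g\|$ and $\E q^2\leq 2$, so Lemma~\ref{lemma:level} applies. For the second bound, apply it to $f=H_{S'}-H_S$, which satisfies $0\leq f\leq\|Y\|$, and to $q=\langle B,Y\rangle$.
\end{proof}

If $n\geq(2+\gamma)k$, then $n-2k+2\geq\frac{\gamma}{2+\gamma}n$. Thus the next theorem, together with~\eqref{eq:upper}, implies Theorem~\ref{thm:IntroPoly}.

\begin{theorem}\label{thm:poly}
There is an absolute constant $c>0$ such that, for $\tau=t^3/n^2$ and every $\eps\in(0,1)$,
\[ \od_\eps(\KG(\calF))\geq\frac{c}{\log^4t}\cdot\min\Big(\tau,\sqrt{\frac{\tau}{\eps}},\frac{1}{\eps^2}\Big). \]
\end{theorem}

\begin{proof}
Since $\tau\leq t$, the minimum equals $\tau$ for all $\eps\leq1/t$. We may therefore assume that $\eps\geq 1/t$. Consider a representation in dimension $d$. We may also assume that $d\leq t$ and $32\eps^2d\leq 1$, since otherwise the bound holds.

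Fix a generic arrangement on $\Sp^{t-1}$. For a cell $\sigma=(S,T)$, put
\[ W(\sigma)=w(S)+w'(S)+w(T)+w'(T),\qquad M(\sigma)=(P_S-P_T,\;R_S-R_T). \]
By Lemma~\ref{lemma:widths}, we have $\frac12\leq W(\sigma)\leq 6\sqrt d$ and $\|M(\sigma)\|\leq 4$. We apply Corollary~\ref{cor:length} to the odd function $F=M/W$. Fix a $(t-1)$-flag, and write $W_i$, $M_i$, $F_i$ for the values at $\sigma_i$.

We first bound the length. The sequence $W_i$ is non-decreasing, and Item~\ref{itm:move} of Lemma~\ref{lemma:widths} gives
\begin{align*}
\|F_i-F_{i-1}\|&\leq\frac{\|M_i-M_{i-1}\|}{W_i}+\|M_{i-1}\|\Big(\frac{1}{W_{i-1}}-\frac{1}{W_i}\Big)\\
&\leq 12\log t\cdot\Big(\ln\frac{W_i}{W_{i-1}}+\frac4t\Big)+4\Big(\frac{1}{W_{i-1}}-\frac{1}{W_i}\Big).
\end{align*}
Summing over $i$, the length is at most $\Lambda=12\log t\cdot(\ln(12\sqrt d)+4)+8=O(\log^2t)$.

We next bound the distance of the hull from the origin. A point of the hull has the form $v=\sum_i\mu_iM_i$, where $\mu_i\geq 0$ and $\sum_i\mu_iW_i=1$. Put $\mu=\sum_i\mu_i$. By Item~\ref{itm:basic} of Lemma~\ref{lemma:widths},
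\[ \sum_i\mu_i(\tr P_{S_i}+\tr P_{T_i})\geq\frac13 \quad\mbox{and}\quad \sum_i\mu_i(\tr R_{S_i}+\tr R_{T_i})\geq\frac{\mu}{2}. \]
Apply Claim~\ref{claim:trace} and Item~\ref{itm:cross} to each of the two components of $v$. This gives
\[ \|v\|^2\geq\frac{1}{9d}-4\mu^2\eps' \quad\mbox{and}\quad \|v\|^2\geq\frac{\mu^2}{4d}-4\mu^2\eps^2\geq\frac{\mu^2}{8d}. \]
If $\mu^2\leq\frac{1}{72d\eps'}$, the first bound is at least $\frac{1}{18d}$. Otherwise, the second is at least $\frac{1}{576d^2\eps'}$. We can thus take $\rho^{-2}=18d+576d^2\eps'$.

Corollary~\ref{cor:length}, with $m=t-1\geq t/2$, now yields
\[ (d+d^2\eps\log t)\cdot\log^4t=\Omega(\tau). \]
Hence $d=\Omega(\tau/\log^4t)$ or $d=\Omega(\sqrt{\tau/\eps}/\log^{5/2}t)$, as required.
\end{proof}

\subsection{Large Errors}

\begin{lemma}\label{lemma:tensor}
Suppose that $\KG(\calF)$ has an $\eps$-orthonormal representation in $\R^d$. If $j\geq1$ satisfies $\eps^{2j}\binom{d+j-1}{j}<1$, then $t\leq\binom{d+2j-1}{2j}$.
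\end{lemma}

\begin{proof}
The tensor powers $x^{\otimes j}$ lie in a Euclidean space of dimension $N=\binom{d+j-1}{j}$. The operators $x^{\otimes j}(x^{\otimes j})^\top$ on this space span a space of dimension at most $\binom{d+2j-1}{2j}$. For each $S$, let $X_S$ be this operator for some $x\in V_S$, and let $X_S=0$ if $V_S=\emptyset$.

Suppose that $\binom{d+2j-1}{2j}\leq t-1$. Apply Theorem~\ref{thm:BU} on $\Sp^{t-1}$ to the function $(S,T)\mapsto X_S-X_T$. We obtain a flag and convex coefficients $\lambda_i$ for which
\[ P=\sum_i\lambda_iX_{S_i}=\sum_i\lambda_iX_{T_i}. \]
Every cell has $V_S\cup V_T\neq\emptyset$, so $\tr P>0$. Using both expressions for $P$, we get
\[ \frac{(\tr P)^2}{N}\leq\langle P,P\rangle\leq\eps^{2j}(\tr P)^2, \]
contrary to the assumption.
\end{proof}

The following theorem implies Theorem~\ref{thm:IntroLarge}.

\begin{theorem}\label{thm:large}
For every $\eps\in[t^{-1/4},\frac12]$, it holds that $\od_\eps(\KG(\calF))\geq\frac{\log t}{40\eps^2\log(1/\eps)}$.
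\end{theorem}

\begin{proof}
Put $d=\od_\eps(\KG(\calF))$. If $\eps^2d<1$, then Lemma~\ref{lemma:tensor} with $j=1$ gives $t\leq d^2<\eps^{-4}$, a contradiction. So $\eps^2d\geq 1$, and $j=\lceil 9\eps^2d\rceil$ is at most $10\eps^2d$. We have
\[ \eps^{2j}\binom{d+j-1}{j}\leq\Big(e\eps^2\Big(\frac dj+1\Big)\Big)^j\leq\Big(\frac e9+\frac e4\Big)^j<1. \]
The lemma gives $t\leq(e(\frac{d}{2j}+1))^{2j}\leq\eps^{-4j}$. Hence $\log t\leq 40\eps^2d\log(1/\eps)$.
\end{proof}

\section{Schrijver Graphs}\label{sec:Schrijver}

In this section, $t=n-2k+2\geq 3$. We prove Theorem~\ref{thm:IntroSchrijver}, starting with a nearly antipodal placement of the stable sets (compare~\cite{Schultz11}).

\begin{lemma}\label{lemma:antipodal}
One can assign to every stable $k$-subset $A$ of $[n]$ a vector $v_A\in\R^{t-1}$ with $\|v_A\|\geq 1/t$, so that $\|v_A+v_B\|\leq 2t^2/n$ whenever $A$ and $B$ are disjoint.
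\end{lemma}

\begin{proof}
Put $s=t-2$. Identify $\R^{t-1}$ with the subspace of $L^2[0,1]$ formed by the polynomials of degree at most $s$. The normalized Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. By the Cauchy--Schwarz inequality, every $p$ in this subspace therefore satisfies $\|p\|_\infty\leq(s+1)\|p\|_2$.

Define a step function $f_A$ on $[0,1]$ as follows. On the interval $(\frac{i-1}{n},\frac in)$, it equals $(-1)^i$ if $i\in A$ and $(-1)^{i+1}$ otherwise. Let $v_A$ be the orthogonal projection of $f_A$ onto the subspace.

As $A$ is stable, $f_A$ changes sign at $i/n$ only if neither $i$ nor $i+1$ lies in $A$. The set $A$ meets exactly $2k$ of the $n$ cyclically consecutive pairs, so there are at most $s$ sign changes. Hence there is a polynomial $p$ of degree at most $s$ with $\|p\|_2=1$ and $f_Ap=|p|$ almost everywhere. It follows that
\[ \|v_A\|\geq\int_0^1f_Ap=\|p\|_1\geq\frac{1}{\|p\|_\infty}\geq\frac{1}{s+1}. \]
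If $A$ and $B$ are disjoint, then $f_A+f_B$ vanishes outside $s$ intervals of length $1/n$. So $\int_0^1(f_A+f_B)p\leq\frac{2s}{n}(s+1)$ for every $p$ in the subspace with $\|p\|_2=1$. This bounds $\|v_A+v_B\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:IntroSchrijver}]
We begin with the upper bound. The traceless symmetric $d\times d$ matrices form a space of dimension $\binom{d+1}{2}-1\geq t-1$. We may thus regard the vectors of Lemma~\ref{lemma:antipodal} as such matrices, and we denote them by $M_A$. Let $\lambda_A$ be the largest eigenvalue of $M_A$, and let $x_A$ be a corresponding unit eigenvector. The eigenvalues sum to zero, so their magnitudes sum to at most $2d\lambda_A$. Hence
\[ \lambda_A\geq\frac{\|M_A\|}{2d}\geq\frac{1}{2dt}. \]
For disjoint stable sets $A$ and $B$,
\[ (\lambda_A+\lambda_B)\,|\langle x_A,x_B\rangle|=|x_A^\top(M_A+M_B)x_B|\leq\frac{2t^2}{n}. \]
Since $d\leq t$, we conclude that $|\langle x_A,x_B\rangle|\leq 2dt^3/n\leq 2t^4/n\leq\eps$.

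For the lower bound, suppose that there is an $\eps$-orthonormal representation $(x_A)$ in $\R^{d-1}$. We use the strengthening of Gale's lemma that underlies Schrijver's theorem (see~\cite[Section~3.5]{Matousek03}). It states that for the generic arrangement $u_i=(-1)^i(1,i,\ldots,i^{t-2})$, $i\in[n]$, on $\Sp^{t-2}$, both sides of every cell contain a stable $k$-set. For each side $S$, choose such a set $A\subseteq S$, and put $X_S=x_Ax_A^\top$.

The odd function $(S,T)\mapsto X_S-X_T$ takes values in the traceless symmetric matrices of order $d-1$. By the minimality of $d$, this space has dimension $\binom d2-1\leq t-2$. Theorem~\ref{thm:BU} gives a flag and convex coefficients with $P=\sum_i\lambda_iX_{S_i}=\sum_i\lambda_iX_{T_i}$. Here $\tr P=1$, so
\[ \frac{1}{d-1}\leq\langle P,P\rangle\leq\eps^2, \]
contrary to the assumption on $\eps$.
\end{proof}

We end with two remarks. First, Kneser graphs do not always behave exactly like complete graphs. Consider the six axes through the vertices of a regular icosahedron. To each pair of axes, assign the normalized sum of two adjacent vertices, one on each axis. Unit vertices on distinct axes have inner product $\pm1/\sqrt5$, and no four vertices are pairwise adjacent. It follows that disjoint pairs receive vectors whose inner product has magnitude at most $\eps=\frac{1}{1+\sqrt5}<\frac13$. Thus $\od_\eps(K(6,2))\leq 3$, whereas the Welch bound~\cite{Welch74} gives $\od_\eps(K_4)=4$.

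Second, it remains open whether $\od_\eps(K(n,k))$ and $\od_\eps(K_t)$ agree up to polylogarithmic factors for all parameters. A concrete case is $n=3k$ and $\eps=n^{-1/2}$, where our results place the value between $\widetilde\Omega(n^{3/4})$ and $O(n)$. We also do not know whether the threshold in Theorem~\ref{thm:IntroExact} can be made polynomial in $1/t$.

\end{document}
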